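# Optimal Sample Complexity for Learning Markov Equilibria in Games with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes of play are needed to learn an $\varepsilon$-approximate *Markov* coarse correlated equilibrium (CCE) of a general-sum Markov game with $S$ states and horizon $H$. The best algorithms that avoid an exponential dependence on the number of players use on the order of $S^2/\varepsilon^2$ episodes. In contrast, $S/\varepsilon^2$ suffice if the output may depend on history, or if a simulator is available. We show that the extra factor of $S$ is necessary. For every fixed $H\ge2$, with binary actions, polylogarithmically many players and $\varepsilon$ below an inverse polylogarithm, the minimax number of episodes is

$$
\widetilde\Theta\left(\frac{S}{\varepsilon^{2}}\,\min\left\{S,\ \varepsilon^{-(H-1)}\right\}\right).
$$

When $H$ is logarithmic in $S$, the quadratic lower bound holds already at inverse-polylogarithmic accuracy. Hence, for any $c>0$, no learner achieves $S^{2-c}$ times a polynomial in the other parameters, even with centralized control and unlimited computation.

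## 1 Introduction

In a Markov game, $m$ players act simultaneously, and their joint action determines the rewards and the next state. With $A$ actions per player there are $A^m$ joint actions, so methods that estimate the model need exponentially many samples [Liu et al., 2021]. This obstacle is known as the *curse of multiagents*.

V-learning removes the curse for coarse correlated equilibria [Jin et al., 2021; Song et al., 2022; Mao and Başar, 2023]. Its sharpest versions use $\widetilde O(H^5SA/\varepsilon^2)$ episodes. The resulting policy is not Markov, because the players must carry shared random indices from one step to the next.

Markov policies have been more expensive to learn. Daskalakis et al. [2023] gave the first online guarantee without the curse of multiagents, of order $S^3/\varepsilon^3$. Wang et al. [2023] and Cui et al. [2023] improved it to $\widetilde O(H^6S^2A/\varepsilon^2)$. These two works are the closest to ours. Their algorithms recompute the equilibrium whenever exploration has made enough progress, and this causes the second factor of $S$. With a generative model no exploration is required, and $\widetilde O(H^4SmA/\varepsilon^2)$ samples suffice [Li et al., 2022].

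Whether a Markov CCE can be learned online at a rate linear in $S$ has, as far as we know, remained open. Lower bounds inherited from single-agent learning are linear in $S$. Known hardness results concern other targets, such as stationary equilibria of discounted games [Daskalakis et al., 2023] and sparse mixtures of product policies [Foster et al., 2023].

We answer the question in the negative. We construct games with logarithmic horizon, binary actions and polylogarithmically many players in which every learner needs $\widetilde\Omega(S^2/\varepsilon^2)$ episodes. We also determine the price of a linear rate. A simple algorithm attains $\widetilde O(SA/\varepsilon^{H+1})$ for every fixed horizon, and our lower bound shows that the better of these two rates is optimal.

Several ingredients have a history. Using players as the gates of a computation is standard in equilibrium hardness [Daskalakis et al., 2009, 2023]. So is hiding a long path that a query algorithm must follow [Babichenko, 2016; Hart and Nisan, 2018]. We keep the number of players small with the polynomial designs of Nisan and Wigderson [1994]. Our algorithm combines the optimistic bandit updates of V-learning with the "known states" of Kearns and Singh [2002] and Brafman and Tennenholtz [2002].

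Section 2 defines the problem. Section 3 describes the hard games and the algorithm. Section 4 states the results and outlines the argument, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Problem formulation

**Symbols and notations.** A game has $m$ players, $S$ states, horizon $H$ and an initial distribution $\rho$. Each player has at most $A$ actions. At step $h$, the state and the joint action determine the laws of the rewards and of the next state. These laws may depend on $h$.

A *Markov policy* $\pi$ assigns a distribution $\pi_h(\cdot\mid s)$ over joint actions to each step and state. Let $V^\pi_{i,h}(s)$ be the expected return of player $i$ from state $s$ at step $h$. Let $V^\dagger_{i,h}(s)$ be her optimal return when the others draw their actions from the marginal of $\pi$ and she acts without seeing the current draw. We call $\pi$ an *$\varepsilon$-Markov CCE* if

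$$
\max_i\ \mathbb E_{s\sim\rho}\left[V^\dagger_{i,1}(s)-V^\pi_{i,1}(s)\right]\le\varepsilon .
$$

Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. Tildes hide powers of logarithms.

**Problem setup.** A learner plays $N$ episodes of an unknown game and then outputs a Markov policy. Let $N^*=N^*(S,H,m,A,\varepsilon)$ be the least $N$ for which some learner outputs an $\varepsilon$-Markov CCE with probability at least $1/2$ on every game.

**Assumptions.** We work under three conditions.

- **A1.** Rewards lie in $[0,1]$ and may be random.
- **A2.** Each episode starts from a fresh draw from $\rho$. The learner cannot reset to a state of its choice.
- **A3.** The learner chooses all actions, observes all states and rewards, and has unlimited computation.

A2 distinguishes online learning from learning with a generative model. A3 only strengthens a lower bound. Some papers use deterministic rewards and a fixed initial state. Appendix D reduces our model to theirs at the cost of two more steps, and the quadratic lower bound holds there as well.

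## 3 Hard Games and a Matching Algorithm for Markov CCE

### 3.1 The hard games

The games contain $\Theta(S)$ chains of states, each hiding a key. At the first step, the players' incentives make them search for a chain on which the policy does not play the key. They then send a noticeable share of the episodes there.

Fix $S\ge5$, $H\ge2$ and $\varepsilon\in(0,1)$. Set

$$
L=\left\lfloor\log_2\tfrac{S-1}{2}\right\rfloor,\quad R=2^L,\quad \ell=\left\lceil24\log\tfrac S\varepsilon\right\rceil,\quad \alpha=\frac1{10L},\quad p=\frac{256\,\ell^2H^2\varepsilon}{\alpha^2},
$$

and choose a prime $q\in[160L^2\ell,\,320L^2\ell]$. There are $m_0=(10L+1)\ell q^2+(H-1)\ell$ players, each with actions $\{0,1\}$. We assume $m_0p\le1/2$.

Rewards not specified below are zero, and actions not mentioned have no effect. Unassigned transition probability goes to an absorbing sink. All noise is independent.

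**States and secrets.** The initial state is uniform over all $S$ states. Later steps use only the sink and states $u_r,w_r$ for $0\le r<R$. *Chain* $r$ consists of $u_r$ at steps $2,\dots,H$. For $0\le j\le L$ and $0\le b<2^j$, *block* $(j,b)$ is the set of chains $r$ with $\lfloor r/2^{L-j}\rfloor=b$.

A game in the family is specified by the following *secrets*, each a word in $\{0,1\}^\ell$:

- a *key* $k_r$ for each chain;
- a *token* $\tau_{j,b}$ for each block with $j\ge1$;
- a *password* $\omega_{s,x}$ for each initial state $s$ and each $-1\le x<R$.

To *audit* a block is to draw a chain $r$ uniformly from it, draw $h$ uniformly from $\{2,\dots,H\}$, and send the episode to $u_r$ at step $h$. The episode waits at $w_r$ until then. This is a Markov transition: on entering step $h$, an episode that is still waiting moves to $u_r$ with probability $1/(H-h+1)$.

**Registers.** For $-1\le b<R$, let $B(b)\subset\mathbb F_q^2$ be the graph of the polynomial whose coefficients are the binary digits of $b+1$. These polynomials are distinct and have degree at most $L$, so

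$$
|B(b)|=q,\qquad |B(b)\cap B(b')|\le L\quad(b\ne b'). \tag{3.1}
$$

A *register* is a group of $\ell q^2$ players indexed by $(i,v)\in[\ell]\times\mathbb F_q^2$. When it has *address* $b$, the players with $v\in B(b)$ are *active*. Its *output* is the word whose $i$th bit is the majority action of the active players $(i,\cdot)$.

Each level $j\in[L]$ has five pairs of registers, one pair for each residue modulo 5. A pair consists of a *sensor* and a *relay*. There is also one *lock* register.

**The first step.** The joint action determines integers $X_0,\dots,X_L$ as follows. Put $X_0=-1$. The *candidates* at level $j$ are the integers $b$ with

$$
|b-2X_{j-1}|\le2,\qquad 0\le b<2^j .
$$

Each candidate is the address of both registers in the pair for its residue. A pair without a candidate has no active players. Let $X_j$ be the largest candidate $b$ whose relay outputs $\tau_{j,b}$, or $-1$ if there is none. The lock has address $X_L$.

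At initial state $s$, an active player $(i,v)$ is paid as follows.

- In a sensor, she receives $p/2$ if she plays 0.
- In a level-$j$ relay with address $b$, she receives 1 if the paired sensor outputs $\tau_{j,b}$ and she plays the $i$th bit of that word.
- In the lock, she receives a Bernoulli reward. Its mean is $1/2+p$ if she plays the $i$th bit of $\omega_{s,X_L}$, and $1/2-p$ otherwise.

The transition has the following mutually exclusive outcomes.

- *Probes.* Each active sensor player who plays 1 contributes probability $p$ of moving to $u_r$. Here $r$ is uniform in the block $(j,b)$ given by her level and address.
- *Backward audits.* For each $j\in[L]$ and $d\in\{1,2,3\}$ with $X_j\ge d$, block $(j,X_j-d)$ is audited with probability $\alpha$.
- *Forward audits.* If the lock outputs $\omega_{s,X_L}$, each of the blocks $(L,X_L)$ and $(L,X_L+1)$ that exists is audited with probability $\alpha$.

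These probabilities sum to at most $m_0p+(3L+2)\alpha\le1$.

**The later steps.** The remaining players are indexed by $(h,i)$ with $2\le h\le H$ and $i\in[\ell]$. Their actions are denoted $a_{h,i}$. The following rules apply at $u_r$ at step $h$.

- If $h<H$, player $(h,i)$ receives $p/2$ for playing 0. The next state is $u_r$ with probability $p\sum_i a_{h,i}$.
- If $h>2$, player $(h-1,i)$ receives $a_{h,i}$.
- If $h=H$, player $(H,i)$ receives a Bernoulli reward. Its mean is $1/2+p$ if she plays the $i$th bit of $k_r$, and $1/2-p$ otherwise.
- If $h=2$, every sensor player $(i,v)$ of every level $j$ is paid. If $(a_{2,1},\dots,a_{2,\ell})=k_r$, she receives the $i$th bit of the token of the level-$j$ block containing $r$. Otherwise she receives $1/2$.

### 3.2 An algorithm that never revises a state

The algorithm applies to arbitrary games. It has integer parameters $K,M$ and a bonus $\beta_K$, all set in Appendix C.

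At each pair $(h,s)$, every player runs her own adversarial bandit algorithm, EXP3-IX. Together these define a product distribution from which the joint action is drawn. Each pair $(h,s)$ with $h\ge2$ is a *node*, and all initial states together form one more node, the *root*. Nodes start *unsettled*, with $\overline V_{i,h}(s)=H-h+1$ and $\overline V_{i,H+1}=0$. Once an episode enters a settled node, the rest of it is ignored.

The visits to each unsettled node are organized in rounds with two phases.

1. **Wait.** Play without updating the bandits until $M$ consecutive visits in this round have led to settled nodes. At step $H$ this phase is skipped.
2. **Update.** On the next visit, observe the rewards $\xi_i$ and the next state $s'$. Give player $i$'s bandit at the current state the payoff $G_i=\xi_i+\overline V_{i,h+1}(s')$, scaled by $1/H$.

After $K$ rounds, a node other than the root becomes *settled*. Its value $\overline V_{i,h}(s)$ is then fixed at the average of its $K$ payoffs $G_i$ plus $\beta_K$, capped at $H-h+1$.

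The algorithm stops when the root completes $SK$ rounds. At each settled node, and at each initial state with at least one update, it outputs the uniform mixture of the product distributions used in the updates there. The output is arbitrary elsewhere.

## 4 Theoretical Analysis of the Sample Complexity

The difficulty comes from the fact that a small gain in accuracy can move equilibrium values a long way.

**Example 1 (Unstable values).** Consider one state and two players. The two actions of the first player give her Bernoulli rewards with means $1/2\pm2\varepsilon$, in an unknown order. The second player's reward is the first player's action. Every policy is a $4\varepsilon$-CCE. In an $\varepsilon$-CCE, the second player's value is at least $3/4$ or at most $1/4$, according to the unknown order. If this state lies inside a larger game, refining a Markov policy there changes the incentives at the states leading to it.

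**Theorem 4.1 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $S\ge5$, $H\ge2$, $\varepsilon\in(0,1)$ and $\kappa=CH^4\log^{12}(S/\varepsilon)$. If $\kappa\varepsilon\le1/2$, $m\ge\kappa$ and $A\ge2$, then*

$$
N^*\ \ge\ \frac{S}{\kappa\varepsilon^2}\,\min\left\{S,\ (\kappa\varepsilon)^{-(H-1)}\right\}.
$$

**Theorem 4.2 (Upper bound).** *Let $H\ge2$, $\varepsilon,\delta\in(0,1)$ and $\lambda=\log(2SAmH/(\varepsilon\delta))$. With probability at least $1-\delta$, the algorithm of Section 3.2 outputs an $\varepsilon$-Markov CCE. For an absolute constant $C'$, the number of episodes it uses is always at most*

$$
\frac{C'H^6\lambda^2SA}{\varepsilon^2}\left(\frac{C'H^3\lambda}{\varepsilon}\right)^{H-1}.
$$

**Corollary 1.** *Let $A=2$, $m=\lceil\kappa\rceil$ and $\kappa\varepsilon\le1/2$.*

1. *If $H=1+\lceil\log_2S\rceil$, then $N^*=\widetilde\Theta(S^2/\varepsilon^2)$.*
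2. *If $H\ge2$ is fixed, then $N^*=\widetilde\Theta\big(S\varepsilon^{-2}\min\{S,\varepsilon^{-(H-1)}\}\big)$.*

*Moreover, there is no $c>0$ for which $N^*\le S^{2-c}\,\mathrm{poly}(H,m,A,1/\varepsilon)$ holds for all parameters.*

**Dependence on $S$.** The factor $S^2$ of Wang et al. [2023] and Cui et al. [2023] is optimal. On our games with logarithmic horizon, V-learning finds a history-dependent CCE in $\widetilde O(S/\varepsilon^2)$ episodes. A generative model yields a Markov CCE from $\widetilde O(S/\varepsilon^2)$ samples. The extra factor therefore arises from the combination of a Markov output and online access.

**Dependence on $H$.** For $H=2$ the complexity is $\widetilde\Theta(\min\{S^2/\varepsilon^2,\,S/\varepsilon^3\})$. Each further step multiplies the cost of a linear rate in $S$ by $1/\varepsilon$.

**Other equilibria.** Approximate Markov correlated equilibria and Markov Nash equilibria are Markov CCEs with the same accuracy, so Theorem 4.1 applies to them. In particular, the factor $S^2$ in the bound of Cui et al. [2023] for Markov correlated equilibria is also optimal.

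**Optimality.** The bounds match in $S$ and $\varepsilon$ jointly, up to logarithms. We do not determine the optimal polynomial factors in $H$ and $A$.

### 4.1 Proof Sketch

The lower bound has to overcome three difficulties.

1. *Rare states.* An approximate equilibrium may behave arbitrarily on a rarely visited chain, and most of the $R$ chains are rarely visited.
2. *Weak incentives.* A CCE only compares each player's return with deviations that ignore her recommendation. In a multi-stage computation by the players, errors can therefore grow geometrically.
3. *Parallel work.* The learner could try to work on many chains at once, or skip to the last one.

**Searching for an unsolved chain.** Call a block solved if the policy plays its keys with average probability at least $3/4$. The probes give the sensors an incentive to spell the token of a solved candidate, which pushes $X_j$ to the right. The backward audits stop $X_j$ from passing an unsolved block. The levels thus perform a binary search for a boundary between solved and unsolved chains. The forward audit then exposes the unsolved chain. This is where the Markov property enters: the policy on a chain must be the same whichever joint action led there.

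**Separating the addresses.** By (3.1), different addresses activate nearly disjoint sets of players. Gains at a wrong address cannot offset much regret at the right one. Errors therefore add over the $L$ levels instead of multiplying.

**Limiting the speed of the learner.** A key or password takes about $\varepsilon^{-2}$ noisy observations to guess. Let $F$ be the rightmost chain whose key has been found. A forward audit of chain $F+1$ requires a new password. Since initial states are random, learning it costs about $S/\varepsilon^2$ episodes. Probes need no password, but the tokens ensure that they reach the end of chain $F+d$ with probability at most about $\varepsilon^{H-1}/d$. Either way, each unit of progress costs about $\varepsilon^{-2}\min\{S,\varepsilon^{-(H-1)}\}$ episodes on average.

**The upper bound.** Settled values never change, so no update has to be repeated. While a node waits, at least one in every $M\approx1/\varepsilon$ of its visits reaches an unsettled successor. Each layer therefore multiplies the cost by $O(M)$.

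## 5 Conclusions

Learning a Markov CCE online requires a number of episodes quadratic in the number of states, unless one accepts a superpolynomial dependence on another parameter. For every fixed horizon, we determined the optimal joint dependence on the number of states and the accuracy. Our hard games have polylogarithmically many players. The smallest number of players for which the quadratic bound holds remains to be found.

# Appendix

## A Concentration inequalities

Besides the Azuma–Hoeffding and Chernoff inequalities, we use two standard facts.

**Lemma A.1.** *Let $Y_t\in\{0,1\}$ be adapted to a filtration, with conditional means $\nu_t$. With probability at least $1-e^{-x}$, we have $\sum_{t'\le t}Y_{t'}\le2\sum_{t'\le t}\nu_{t'}+x$ for all $t$.*

*Proof.* The conditional mean of $e^{Y_t}$ is $1+(e-1)\nu_t\le e^{2\nu_t}$. Hence $\exp\sum_{t'\le t}(Y_{t'}-2\nu_{t'})$ is a nonnegative supermartingale, and Ville's inequality applies. ∎

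**Lemma A.2** [Neu, 2015, Theorem 1]. *Run anytime EXP3-IX on at most $A$ arms, with payoff vectors in $[0,1]^A$ that may depend on the past but not on the current draw. For each $t$, with probability at least $1-\delta$, its regret against the best fixed arm after $t$ rounds is at most $c_0\sqrt{At}\log(2A/\delta)$. Here $c_0$ is an absolute constant.*

## B Theoretical analysis of the hard games

**Every equilibrium contains half of the keys.** Fix the secrets and an $\varepsilon$-Markov CCE $\pi$. Let $z_r$ be the probability under $\pi_2(\cdot\mid u_r)$ that $(a_{2,1},\dots,a_{2,\ell})=k_r$. Let $Z_{j,b}$ be the average of $z_r$ over block $(j,b)$. The block is *solved* if $Z_{j,b}\ge3/4$. By convention, $(j,b)$ is solved whenever $b<0$.

**Lemma B.1 (Audits).** *A block that is audited with probability at least $\alpha^2$ under $\pi$ is solved.*

*Proof.* Let $I$ be the block. For each $r\in I$ and $h\ge2$, the state at step $h$ is $u_r$ with probability at least $\alpha^2/(H|I|)$.

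Fix $i\in[\ell]$. Let $e_h(r)$ be the probability under $\pi_h(\cdot\mid u_r)$ that $a_{h,i}$ differs from the $i$th bit of $k_r$, and put $e_{H+1}(r)=0$.

For $h<H$, the expected return of player $(h,i)$ from $u_r$ at step $h$, given the joint action, is

$$
p\,a_{h,i}\,(y-\tfrac12)+(\text{terms free of }a_{h,i}),
$$

where $y$ is the probability that $a_{h+1,i}=1$ under $\pi_{h+1}(\cdot\mid u_r)$. She therefore has a dominant action, and her gain from switching to it is nonnegative. If $e_{h+1}(r)\le1/4$, that action is the key bit and the gain is at least $p\,e_h(r)/4$. For $h=H$, the key bit is dominant and the gain is $2p\,e_H(r)$.

Let her switch to the dominant action at every $u_r$. This does not change the state distribution at step $h$, since her earlier actions have no effect. Let $f_h$ be the fraction of $r\in I$ with $e_h(r)>1/(8\ell)\ge e_{h+1}(r)$. The equilibrium condition gives

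$$
\frac{\alpha^2}{H}\cdot f_h\cdot\frac{p}{32\ell}\le\varepsilon,\qquad\text{so}\qquad f_h\le\frac1{8\ell H}.
$$

Every $r$ with $e_2(r)>1/(8\ell)$ is counted in some $f_h$. The average of $e_2(r)$ over $I$ is thus at most $1/(4\ell)$. A union bound over $i$ finishes the proof. ∎

In the next two lemmas, $\mathbb P$ refers to the initial state $s$ and the first joint action under $\pi$.

**Lemma B.2 (Registers).**

1. *If $j\ge1$, $b\ge0$ and $(j,b)$ is solved, then $\mathbb P[b\text{ is a candidate at level }j,\ X_j<b]\le2\alpha$.*
2. *For $-1\le x<R$, $\ \mathbb P[X_L=x,\text{ the lock does not output }\omega_{s,x}]\le\alpha$.*

*Proof.* Consider any register, and write $\mathbf b$ for its random address. Given $s$ and the first joint action, the expected return of its player $(i,v)$ has the form

$$
\gamma\,a_{i,v}\,\mathbf 1\{v\in B(\mathbf b)\}\,\phi_i+(\text{terms free of }a_{i,v}). \tag{B.1}
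$$

Here $\gamma\ge p$ and $|\phi_i|\le1$, and neither $\mathbf b$ nor $\phi_i$ depends on the actions of this register. The first term is zero if the register has no address. The three cases are:

| Register | $\gamma$ | $\phi_i$ |
|---|---|---|
| Sensor | $p$ | $Z_{j,\mathbf b}\,\big((\tau_{j,\mathbf b})_i-\tfrac12\big)$ |
| Relay | $1$ | $\mathbf 1\{\text{the sensor outputs }\tau_{j,\mathbf b}\}\,\big(2(\tau_{j,\mathbf b})_i-1\big)$ |
| Lock | $2p$ | $2(\omega_{s,\mathbf b})_i-1$ |

Indeed, relay and lock players are paid only at step 1. A sensor player influences the transition only through her own probe, because all addresses and audits are determined by the relays and the lock. Since $\pi$ is Markov, her continuation value at $u_r$ is $\frac12+z_r((\tau_{j,\mathbf b})_i-\frac12)$ for $r$ in her block, whatever the first joint action was. No register player has any influence after step 1.

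Fix an address $b$ and target words $\sigma_s$. Suppose that $(2\sigma_{s,i}-1)\phi_i\ge0$ on $\{\mathbf b=b\}$, and that this quantity is at least $1/4$ on an event $D\subseteq\{\mathbf b=b\}$. By (B.1), player $(i,v)$'s deviation to $\sigma_{s,i}$ gives

$$
\mathbb E\left[(\sigma_{s,i}-a_{i,v})\,\mathbf 1\{v\in B(\mathbf b)\}\,\phi_i\right]\le\varepsilon/p .
$$

Average this over $v\in B(b)$. On $\{\mathbf b=b\}$ the averaged integrand is nonnegative. It is at least $1/8$ if $D$ holds and the $i$th output bit differs from $\sigma_{s,i}$. Off $\{\mathbf b=b\}$ it is at least $-L/q$, by (3.1). Summing over $i$ gives

$$
\mathbb P[D,\ \text{output}\ne\sigma_s]\le8\ell\left(\frac\varepsilon p+\frac Lq\right)\le\alpha. \tag{B.2}
$$

For part 1, take $\sigma_s=\tau_{j,b}$. Apply (B.2) to the sensor for the residue of $b$, with $D$ the event that $b$ is a candidate. This is allowed because $Z_{j,b}/2\ge1/4$. Then apply it to the paired relay, with $D$ the event that $b$ is a candidate and the sensor outputs $\tau_{j,b}$. If the relay also outputs $\tau_{j,b}$, then $X_j\ge b$.

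For part 2, apply (B.2) to the lock with $D=\{X_L=x\}$ and $\sigma_s=\omega_{s,x}$. ∎

**Lemma B.3 (Search).** *Block $(0,0)$ is solved. In particular, at least $R/2$ chains have $z_r>1/2$.*

*Proof.* Suppose it is not. We construct integers $0\le x_j<2^j$ such that $(j,x_j-1)$ is solved, $(j,x_j)$ is unsolved, and

$$
\mathbb P\big[X_j\notin\{x_j-1,x_j\}\big]\le3j\alpha. \tag{B.3}
$$

For $j=0$, take $x_0=0$.

Let $x=x_{j-1}$. By averaging, one of $(j,2x-2)$ and $(j,2x-1)$ is solved, and one of $(j,2x)$ and $(j,2x+1)$ is unsolved. So there is $y\in\{2x-1,2x,2x+1\}$ with $(j,y-1)$ solved and $(j,y)$ unsolved. Necessarily $y\ge0$. Set $x_j=y$, and let $E=\{X_{j-1}\in\{x-1,x\}\}$.

If $y=0$, then $X_j\ge y-1$ always. Otherwise $y-1\in\{2x-2,2x-1,2x\}$ is a candidate on $E$, and Lemma B.2 gives $\mathbb P[E,\ X_j<y-1]\le2\alpha$.

On $E$ we also have $X_j\le2x+2\le y+3$. Whenever $X_j\in\{y+1,y+2,y+3\}$, block $(j,y)$ is audited with probability at least $\alpha$. That block is unsolved, so Lemma B.1 gives $\mathbb P[E,\ X_j>y]\le\alpha$. This proves (B.3).

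By (B.3) and part 2 of Lemma B.2, with probability at least $1-(3L+2)\alpha\ge1/2$ we have $X_L\in\{x_L-1,x_L\}$ and the lock outputs the password. Hence $(L,x_L)$ is audited with probability at least $\alpha/2\ge\alpha^2$. It is then solved by Lemma B.1, a contradiction.

Finally, if a fraction $f$ of the chains have $z_r>1/2$, then $3/4\le f+(1-f)/2$. Thus $f\ge1/2$. ∎

**What the learner observes.** Now draw all secrets independently and uniformly. Fix a learner with $N\le T^2$ episodes, where $T=S/\varepsilon\ge5$. The interaction depends on the secrets in only three ways.

- A *test* compares a word with a secret. Sensor and relay outputs are tested against tokens, the lock's output against a password, and the step-2 actions at $u_r$ against $k_r$.
- A *look* is the collection of Bernoulli rewards that depend on one key or password in one episode. It can be generated from $q$ noisy copies of the secret, each bit being correct independently with probability $1/2+p$. Each player concerned is paid 1 if her action matches her own noisy bit.
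- A token is *disclosed* when a test of $k_r$ succeeds for some $r$ in its block.

We append a fictitious episode $N+1$. For each $r$, it tests against $k_r$ the most likely value of $(a_{2,1},\dots,a_{2,\ell})$ at $u_r$ under the output policy. Each secret is tested at most $2N+1\le3T^2$ times. Put

$$
n=\left\lfloor\frac1{32qp^2}\right\rfloor,\qquad W=\left\lfloor\frac{nS}6\right\rfloor,\qquad \theta=(m_0p)^{H-1}.
$$

Since $p\le1/(2m_0)$ and $m_0\ge11\ell q^2$, we have $n\ge\ell$, $n\ge1/(64qp^2)$ and $W\ge nS/12$.

Let $Y_t(r)$ indicate that episode $t$ enters chain $r$ by a probe and is still at $u_r$ at step $H$. Let $\nu_t(r)$ be its conditional mean given the secrets, the earlier episodes, and the first state and joint action of episode $t$.

**Lemma B.4 (No lucky guesses).** *With probability at least $0.9$, all of the following hold.*

1. *A test of a key or password succeeds only if earlier episodes gave at least $n$ looks at it. A test of a token succeeds only if an earlier episode disclosed it.*
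2. *No stretch of at most $W$ consecutive episodes contains $n$ with the same initial state.*
3. *For all $r$ and $t$, $\ \sum_{t'\le t}Y_{t'}(r)\le2\sum_{t'\le t}\nu_{t'}(r)+n/2$.*

*Proof.* Fix a key or password $\sigma$. Draw in advance the table $\mathcal T$ of noisy copies for its first $n$ looks, and condition on all other secrets and randomness. Consider a modified run in which every test of $\sigma$ fails, stopped after the episode containing the $n$th look. This run depends on $\sigma$ only through $\mathcal T$. It tests a list $\mathcal G(\mathcal T)$ of at most $3T^2$ words against $\sigma$. The real run agrees with it up to the first successful test, so part 1 can fail for $\sigma$ only if $\sigma\in\mathcal G(\mathcal T)$.

Compare the law of $(\sigma,\mathcal T)$ with the law under which all their bits are independent and uniform. Under the latter, the likelihood ratio has second moment $(1+4p^2)^{nq\ell}\le e^{\ell/8}$. Cauchy–Schwarz gives

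$$
\mathbb P[\sigma\in\mathcal G(\mathcal T)]\le\left(3T^2\,2^{-\ell}e^{\ell/8}\right)^{1/2}\le\sqrt3\,Te^{-\ell/4}\le\sqrt3\,T^{-5}.
$$

For a token, stop the modified run just before its first disclosure. Relay rewards involve the token only after a successful sensor test, so the list is independent of the token. The same bound follows. There are at most $3R+S(R+1)\le S^2$ secrets, so part 1 fails with probability at most $\sqrt3\,T^{-3}$.

Part 2 fails with probability at most $NS\binom WnS^{-n}\le NS(e/6)^n\le T^32^{-\ell}$. By Lemma A.1, part 3 fails with probability at most $Re^{-n/2}\le T^{-11}$. The three bounds sum to less than $0.1$. ∎

**Bounding the speed of the frontier.** Let $F_t$ be the largest $r$ for which a test of $k_r$ succeeded before episode $t$, or $-1$ if there is none. Define

$$
\Phi_r=\sum_{t\le N:\ F_t<r}\frac1{r-F_t}.
$$

Each episode contributes at most the $R$th harmonic number to $\sum_r\Phi_r$, so

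$$
\sum_{r=0}^{R-1}\Phi_r\le(1+\log R)N\le2LN. \tag{B.4}
$$

**Lemma B.5 (Cost of progress).** *On the event of Lemma B.4, suppose a test of $k_{r'}$ succeeds for some $r'\ge r\ge0$ in one of the episodes $1,\dots,N+1$. Then $\Phi_r\ge\frac n{12}\min\{S,1/\theta\}$.*

*Proof.* In every episode $t\le N$ and at every level $j$,

$$
X_j\,2^{L-j}\le F_t. \tag{B.5}
$$

This is immediate if $X_j=-1$. Otherwise the token of $(j,X_j)$ passed a test. By part 1 of Lemma B.4, some key in that block was found earlier.

Let $t^*$ be the first episode in which a key $k_{r'}$ with $r'\ge r$ passes a test. Then $F_t<r$ for all $t\le t^*$. At least $n$ episodes before $t^*$ visited $u_{r'}$ at step $H$. None of them came through a backward audit, since by (B.5) such audits reach only chains below $F_t$. Two cases remain.

*Case 1: one of them, say episode $t$, came through a forward audit.* In that episode,

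$$
r\le r'\le X_L+1\le F_t+1\le r .
$$

So $X_L=F_t=r-1$, and a password $\omega_{s,r-1}$ passed a test. At least $n$ earlier episodes gave looks at it. Each of them started at $s$ and had $X_L=r-1$. By (B.5) and the monotonicity of $F$, each had $F=r-1$. By part 2 of Lemma B.4, the frontier stayed at $r-1$ for more than $W$ episodes. Hence $\Phi_r\ge W\ge nS/12$.

*Case 2: all of them came through probes.* Let $t<t^*$. A level-$j$ probe has address at most $2X_{j-1}+2$. By (B.5), it can reach chain $r'$ only if

$$
r'<(2X_{j-1}+3)\,2^{L-j}\le F_t+3\cdot2^{L-j}.
$$

It does so with probability $p/2^{L-j}\le3p/(r'-F_t)$. There are at most $m_0$ probes. Each of the remaining $H-2$ transitions stays on the chain with probability at most $\ell p\le m_0p$. Therefore

$$
\nu_t(r')\le\frac{3\theta}{r'-F_t}\le\frac{3\theta}{r-F_t}.
$$

Part 3 of Lemma B.4 gives $n\le6\theta\Phi_r+n/2$, that is, $\Phi_r\ge n/(12\theta)$. ∎

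*Proof of Theorem 4.1.* Both $L$ and $\ell$ are $O(\log T)$. Thus

$$
q=O(\log^3T),\qquad p=O(H^2\varepsilon\log^4T),\qquad m_0=O(H\log^8T).
$$

For a large enough absolute constant $C$, it follows that

$$
m_0\le\kappa,\qquad m_0p\le\kappa\varepsilon\le\tfrac12,\qquad 12288\,Lqp^2\le\kappa\varepsilon^2 .
$$

The games are therefore well defined. Add $m-m_0$ players with no rewards and no influence.

Suppose a learner succeeds with probability at least $1/2$ on every game. We may assume $N\le T^2$, since otherwise the bound holds. With positive probability, the learner succeeds and the event of Lemma B.4 occurs.

On this event, Lemma B.3 shows that at least $R/2$ keys pass their tests in episode $N+1$. Lemma B.5 then applies to every $0\le r<R/2$. Using (B.4) and $R\ge S/4$,

$$
N\ \ge\ \frac{Rn}{48L}\min\{S,1/\theta\}\ \ge\ \frac{S\min\{S,1/\theta\}}{12288\,Lqp^2}\ \ge\ \frac{S}{\kappa\varepsilon^2}\min\left\{S,(\kappa\varepsilon)^{-(H-1)}\right\}.\qquad∎
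$$

## C Theoretical analysis of the algorithm

Set

$$
\iota=c_3H\lambda,\quad \eta=\frac{\varepsilon}{8H^2},\quad M=\left\lceil\frac\iota\eta\right\rceil,\quad K=\left\lceil\frac{c_2H^4A\iota^2}{\varepsilon^2}\right\rceil,\quad \beta_t=c_1H\iota\sqrt{\frac At}.
$$

The absolute constants $c_1,c_2,c_3\ge1$ are chosen large enough, in this order. The constant $c_2$ ensures

$$
\beta_K\le\frac{\varepsilon}{16H},\qquad 2H\sqrt{\frac{2\iota}K}+\frac{8H\iota}K\le\frac\varepsilon4. \tag{C.1}
$$

**Lemma C.1 (Number of episodes).** *The algorithm stops after at most $N_0=SK(2M+1)^{H-1}$ episodes.*

*Proof.* At any point of the run, let $U_h$ count the episodes that have visited only unsettled nodes through step $h$. At most $SK$ rounds are begun at each step, so $U_H\le SK$.

For $h<H$, a waiting phase consists of runs of at most $M$ visits that end with an unsettled successor, followed by at most $M$ further visits. Each unsettled successor is counted in $U_{h+1}$. Including the update visits, we get $U_h\le MU_{h+1}+(M+1)SK$. Induction gives $U_h\le SK(2M+1)^{H-h}$. ∎

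Consider the $j$th update at $(h,s)$. Let $\mu^j$ be the product distribution used, $\overline V^j$ the value table at that time, and $G_i^j$ the observed payoff. Define

$$
Q_i^j(a)=\mathbb E\big[\xi_i+\overline V^j_{i,h+1}(s')\mid s,a\big],
$$

and extend $Q_i^j$ linearly to distributions. Let $\zeta^j_{h,s}$ be the probability of an unsettled successor under $\mu^j$, with $\zeta^j_{H,s}=0$. Let $t_s$ be the final number of updates at $(1,s)$.

**Lemma C.2 (Concentration).** *With probability at least $1-\delta$, all of the following hold.*

1. *For every $(h,s)$, every player $i$, and every number $t\ge1$ of updates reached there,*

$$
\max_b\frac1t\sum_{j\le t}Q_i^j(b,\mu^j_{-i})-\beta_t\ \le\ \frac1t\sum_{j\le t}G_i^j\ \le\ \frac1t\sum_{j\le t}Q_i^j(\mu^j)+\beta_t .
$$

2. *Every update at a step $h\ge2$ has $\zeta^j_{h,s}\le\eta$. At the root, $\sum_s\sum_{j\le t_s}\zeta^j_{1,s}\le SK(\eta+\sqrt{2\iota/K})$.*
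3. *Every state satisfies $SK\rho(s)\le2t_s+8\iota$.*

*Proof.* At each update, draw the other players' actions and an outcome for each action of player $i$. This defines a payoff vector in $[0,H]^A$ that is independent of her current draw. Its conditional mean is $Q_i^j(\cdot,\mu^j_{-i})$. Lemma A.2 and the Azuma–Hoeffding inequality give part 1, with failure probability $O(Ae^{-\iota})$ for each $(h,s,i,t)$.

During a round at any node, the action distributions are fixed and the set of settled nodes only grows. The probability of an unsettled successor therefore cannot increase. At the root, this probability includes the draw from $\rho$. If it exceeds $\eta$ at an update, it exceeded $\eta$ during the preceding $M$ visits, all of which had settled successors. Such a run starts at a given visit with probability at most $(1-\eta)^M\le e^{-\iota}$, and there are at most $HN_0$ visits.

Outside these events, the first claim of part 2 holds, and each term of the sum at the root has conditional mean at most $\eta$. The Azuma–Hoeffding inequality gives the second claim.

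Whether an episode is a root update is decided before it starts. Hence $t_s$ is binomial with parameters $SK$ and $\rho(s)$. A Chernoff bound gives part 3, with failure probability at most $e^{-\iota}$ per state.

The total failure probability is $O\big((HS^2KmA+HN_0)e^{-\iota}\big)$. The logarithm of the prefactor is $O(H\lambda+H\log c_3)$, so the total is at most $\delta$ for large $c_3$. ∎

*Proof of Theorem 4.2.* Lemma C.1 gives the stated number of episodes. Work on the event of Lemma C.2, and let $\pi$ be the output. Put $g_h=(H-h+1)(2\beta_K+H\eta)$. We show by backward induction on $h\ge2$ that

$$
\overline V_{i,h}\ge V^\dagger_{i,h}\ \text{ at all times},\qquad \overline V_{i,h}\le V^\pi_{i,h}+g_h\ \text{ at settled nodes}. \tag{C.2}
$$

The first inequality is trivial at unsettled nodes. Assume (C.2) at step $h+1$. Consider any $(h,s)$ at which $\pi$ is the average of $\mu^1,\dots,\mu^t$. The Bellman equations give

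$$
V^\dagger_{i,h}(s)\le\max_b\frac1t\sum_{j\le t}Q_i^j(b,\mu^j_{-i}),\qquad
\frac1t\sum_{j\le t}Q_i^j(\mu^j)\le V^\pi_{i,h}(s)+g_{h+1}+\frac Ht\sum_{j\le t}\zeta^j_{h,s}.
$$

Combining these with part 1 of Lemma C.2,

$$
V^\dagger_{i,h}(s)\ \le\ \frac1t\sum_{j\le t}G_i^j+\beta_t\ \le\ V^\pi_{i,h}(s)+g_{h+1}+2\beta_t+\frac Ht\sum_{j\le t}\zeta^j_{h,s}. \tag{C.3}
$$

Taking $t=K$ and using part 2 proves (C.2) at step $h$.

At the first step, let $\Delta_i(s)=\max\{0,V^\dagger_{i,1}(s)-V^\pi_{i,1}(s)\}\le H$. Since $\sum_st_s=SK$, Cauchy–Schwarz gives $\sum_{s:t_s>0}t_s\beta_{t_s}\le SK\beta_K$. By parts 2 and 3 of Lemma C.2, together with (C.3) and (C.1),

$$
\begin{aligned}
\mathbb E_{s\sim\rho}\,\Delta_i(s)
&\le\frac2{SK}\sum_st_s\Delta_i(s)+\frac{8H\iota}K\\
&\le2H(2\beta_K+H\eta)+2H\sqrt{\frac{2\iota}K}+\frac{8H\iota}K\ \le\ \varepsilon .\qquad∎
\end{aligned}
$$

## D Deterministic rewards and a fixed initial state

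**Lemma D.1.** *Every game in our model can be converted into one with deterministic rewards, a fixed initial state, at most $S+m+2$ states and horizon $H+2$. An episode of the new game can be simulated with one episode of the original. An $\varepsilon/(mH)$-Markov CCE of the new game restricts to an $\varepsilon$-Markov CCE of the original.*

*Proof.* Prepend a step that draws a state from $\rho$, and remove all rewards. After the joint action of original step $h$, stop with probability $1/(H-h+1)$. The stopping step is then uniform and independent of play.

On stopping, choose a player $i$ uniformly. With probability equal to her original reward at that step, move to a state that pays 1 to her alone and then leads to an absorbing state. Otherwise move directly to the absorbing state.

The value of every Markov policy, and of every unilateral Markov deviation from it, is divided by exactly $mH$. Best responses to a Markov policy can be taken to be Markov, so the claim follows. ∎

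Thus a learner for the restricted model gives one for ours, and lower bounds transfer in the opposite direction. When $m$ and $H$ are polylogarithmic, bounds of order $S^2/\varepsilon^2$ change only by logarithmic factors.

*Proof of Corollary 1.* Wang et al. [2023] and Cui et al. [2023] show that $\widetilde O(H^6S^2A/\varepsilon^2)$ online samples suffice to find an $\varepsilon$-Markov CCE of a tabular game with high probability. With Lemma D.1, this gives $N^*=\widetilde O(S^2/\varepsilon^2)$ in both parts. Theorem 4.2 gives $N^*=\widetilde O(S/\varepsilon^{H+1})$ for fixed $H$.

The lower bounds follow from Theorem 4.1. In part 1 we use $(\kappa\varepsilon)^{-(H-1)}\ge2^{H-1}\ge S$.

For the last claim, take $H$ as in part 1 and $\varepsilon=(\log S)^{-17}$. Then $\kappa=O(\log^{16}S)$, so $\kappa\varepsilon\le1/2$ for large $S$. All of $H,m,A,1/\varepsilon$ are polylogarithmic in $S$, while $N^*\ge S^2/(\kappa\varepsilon^2)\ge S^2$. ∎
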